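\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,url}
\newcommand{\mP}{\mathbf{P}}
\newcommand{\mQ}{\mathbf{Q}}
\newcommand{\mE}{\mathbb{E}}
\newcommand{\mF}{\mathcal{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\md}{\,\mathrm{d}}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\title{Minimising the Ruin Probability Under a Terminal Distribution Constraint: Reinsurance Over $n$ Periods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An insurer with a diffusion surplus buys non-cheap proportional reinsurance, choosing a retention level for each of $n$ periods. Ruin is checked at the end of every period, and the terminal surplus must have a given normal distribution. Colaneri, Eisenberg and Salterini showed that, with two periods and zero initial capital, the larger of two retention levels should come first. They left the $n$-period problem open.

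First, we extend their comparison to every initial capital and every deterministic continuation: of two positive levels, the larger should come first exactly when the capital is below a positive threshold.

Second, we treat the $n$-period problem over all adapted strategies, for zero initial capital and targets in the interior of the attainable range. An optimal strategy exists whenever an admissible one does, and it is not deterministic once $n$ exceeds an explicit bound. The maximal survival probability is of order $n^{-1/2}$ and lies within $O(n^{-1}\log^2 n)$ of the maximum without any terminal constraint. Deterministic strategies lose a constant factor for large $n$. The comparison with the unconstrained problem extends to small positive capital, for which ruin may also be checked continuously, and to finite mixtures of such targets.

\medskip
\noindent\textbf{Keywords}: reinsurance, ruin probability, optimal control, distributional constraints.

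\noindent\textbf{2020 MSC}: 91G05, 91B05, 93E20
\end{abstract}

\section{Introduction}

This paper concerns an insurance company that has committed to a certain distribution of its surplus at a future date. Many reinsurance strategies may produce that distribution, and we look for those that make ruin along the way least likely.

Without a terminal constraint, ruin minimisation by dynamic reinsurance is a classical subject. Schmidli \cite{schmidli} treats proportional reinsurance in continuous time. Sch\"al \cite{schal} develops the dynamic programming approach in discrete time, and Dickson and Waters \cite{dw} study yearly revisions over a finite horizon.

Constraints on the terminal law are more recent. Daudin \cite{daudin} studies them for general controlled diffusions. Eisenberg and Landsman \cite{el} use proportional reinsurance to come as close as possible to a desired distribution. Acciaio, Garcia Flores, Marini and Pammer \cite{agmp} match a prescribed law while minimising the $L^2$-norm of the ceded risk.

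The closest work, and our starting point, is that of Colaneri, Eisenberg and Salterini \cite{ces}, where the objective is the ruin probability. Their insurer starts with zero capital, has a normal target and acts in two periods. The target determines two retention levels, and \cite[Proposition 4.4]{ces} states that it is better to use the larger one first. For three periods they argue in favour of decreasing retention levels. They leave open the $n$-period problem, including the existence of an optimal strategy, and they name non-normal targets and continuous ruin checks as further directions. We know of no later results on this ruin problem.

In the first part of the paper, we determine how far the two-period rule reaches. For two positive levels and any deterministic continuation, there is a threshold $x^*>0$ such that the larger level should come first if the capital is below $x^*$, and second if it is above (Theorem \ref{thm:threshold}). The result of \cite{ces} is the case of zero capital and no continuation. The reversal above the threshold has consequences as soon as there are three periods. Decreasing levels need not be the best deterministic order (Example \ref{ex:three}). Moreover, for zero capital, interior targets and $n$ above an explicit bound, no deterministic strategy is optimal (Theorem \ref{thm:nondet}), although an optimal strategy exists whenever the target can be reached (Proposition \ref{prop:exist}).

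The second part contains our main result, Theorem \ref{thm:main}. Let $V_n$ be the maximal survival probability over all adapted strategies that reach the target exactly, and let $U_n$ be the maximum without the constraint. For zero capital, non-cheap reinsurance, an interior target and large $n$, we prove
\[
U_n-C\,\frac{\log^2 n}{n}\le V_n\le U_n,\qquad \frac{1}{4\sqrt n}\le U_n\le \frac{C}{\sqrt n}.
\]
To leading order, the optimal value is therefore independent of the target and is given by a classical recursion in one state variable. Deterministic strategies miss it by a constant factor. We do not obtain a closed form for the optimal strategy at fixed $n$.

The proof is constructive. The paths that survive an initial phase follow an almost optimal unconstrained strategy, and the paths ruined early correct the terminal law exactly. As in \cite{ces}, the company keeps operating after a technical ruin. The correction draws a control at random, with probabilities given by ratios of normal mixture densities. Randomisation of this kind is familiar from the steering of Gaussian mixtures, see Balci and Bakolas \cite{bb} and Kumagai and Oguri \cite{ko}. In the first part we use the variation diminishing property of the normal kernel, see Karlin \cite{karlin}.

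Section \ref{sec:model} describes the model and the admissible strategies. Section \ref{sec:order} deals with the order of the retention levels, and Section \ref{sec:many} with the optimal survival probability. Section \ref{sec:concl} concludes.

\section{Reinsurance With a Normal Target}\label{sec:model}

We use the model of \cite[Section 4]{ces}. Let $W$ be a Brownian motion with its augmented natural filtration $(\mF_t)$. Claims arrive at rate $\lambda$ and have first two moments $\mu$ and $\mu_2$. The safety loadings of the insurer and the reinsurer satisfy $0<\eta<\theta$, so that reinsurance is non-cheap. Under a retention level $b\in[0,1]$, the surplus has drift $\lambda\mu(\theta b-\theta+\eta)$ and volatility $\sqrt{\lambda\mu_2}\,b$. Its increment over $[0,T]$ is required to have the law $N(MT,\delta^2T)$, with $\delta>0$.

We measure time in units of $T$ and money in units of $\sqrt{\lambda\mu_2T}$, and put
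\[
a=\mu\theta\sqrt{\frac{\lambda T}{\mu_2}},\qquad
c=\mu(\theta-\eta)\sqrt{\frac{\lambda T}{\mu_2}},\qquad
m=\frac{M+\lambda\mu(\theta-\eta)}{\lambda\mu\theta},\qquad
s=\frac{\delta}{\sqrt{\lambda\mu_2}}.
\]
Then $a>c>0$. Let $h=1/n$ and $t_k=kh$. A \emph{strategy} is a sequence $\bb=(b_0,\dots,b_{n-1})$, where $b_k\in[0,1]$ is $\mF_{t_k}$-measurable. The surplus starts at $X(0)=x\ge0$ and satisfies
\[
\md X(t)=(ab_k-c)\md t+b_k\md W_t,\qquad t_k<t\le t_{k+1}.
\]
Writing $X_k=X(t_k)$, $\Delta_k=W_{t_{k+1}}-W_{t_k}$ and $\xi_k=ah+\Delta_k$, we have
\[
X_{k+1}=X_k+b_k\xi_k-ch.
\]
A strategy is \emph{admissible} if $X_n\sim N(x+am-c,s^2)$. The ruin time and the survival probability are
\[
\tau=\min\{1\le k\le n: X_k\le0\},\qquad p(\bb)=\mP[\tau>n],
\]
with $\min\emptyset=\infty$. We denote by $V_n(x)$ the supremum of $p(\bb)$ over the admissible strategies. Throughout, $\varphi_v$ is the density of $N(0,v)$, $Z$ is a standard normal variable, $\Phi$ is its distribution function, and $\chi=\mathbf 1_{(0,\infty)}$.

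\subsection{Admissible strategies}

We first find which targets can be reached by adapted strategies.

\begin{lemma}\label{lem:range}
If an admissible strategy exists, then $m^2\le s^2\le m$. If moreover $m^2=s^2$, the only admissible strategy is $(m,\dots,m)$.
\end{lemma}

\begin{proof}
For $\zeta\in\R$, the positive variable $\mathcal E_\zeta=\exp(\zeta\sum b_k\Delta_k-\frac12\zeta^2h\sum b_k^2)$ has mean one, and
\begin{equation}\label{eq:mgf}
\mE\big[e^{\zeta(X_n-x+c)}\big]=\mE\Big[\mathcal E_\zeta\exp\Big(h\sum_k\big(\zeta ab_k+\tfrac12\zeta^2b_k^2\big)\Big)\Big].
\end{equation}
For an admissible strategy the left side is $\exp(\zeta am+\zeta^2s^2/2)$. With $\zeta=-2a$, each summand is $2a^2(b_k^2-b_k)\le0$, which gives $s^2\le m$. In general, each summand equals $-a^2/2+(a+\zeta b_k)^2/2$. Taking $\zeta=-am/s^2$ gives $m^2\le s^2$, with equality only if $b_k=s^2/m=m$ almost surely for all $k$.
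\end{proof}

We call the target \emph{interior} if
\begin{equation}\label{eq:interior}
m^2<s^2<m.
\end{equation}
The \emph{budget} that a strategy spends on a block of consecutive periods is the pair $(h\sum b_k,\,h\sum b_k^2)$, with both sums taken over the block. A deterministic strategy is admissible exactly when its total budget is $(m,s^2)$. The next lemma shows, in particular, that every interior target can be reached for large $n$.

\begin{lemma}\label{lem:budget}
(i) A strategy whose total budget equals $(m,s^2)$ almost surely is admissible.

(ii) If $A^2/L\le B\le A-h/4$, the budget $(A,B)$ can be spent on a block of length $L$, using levels that are Borel functions of $(A,B)$.
\end{lemma}

\begin{proof}
Part (i) follows from \eqref{eq:mgf}. In (ii) we have $0<A<L$. Consider the constant vector and the vector $(1,\dots,1,y,0,\dots,0)$, $y\in[0,1)$, that satisfy $h\sum b_k=A$. Their values of $h\sum b_k^2$ are $A^2/L$ and $A-hy(1-y)\ge A-h/4$. Take the first point of the segment between them at which this value is $B$.
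\end{proof}

\subsection{Existence of an optimal strategy}

\begin{proposition}\label{prop:exist}
Let $x=0$. If there is an admissible strategy, there is one with $p(\bb)=V_n(0)$.
\end{proposition}

\begin{proof}
Along a maximising sequence, the laws of $(b_0,\Delta_0,\dots,b_{n-1},\Delta_{n-1})$ are tight, so we may assume that they converge weakly. Under the limit law, $b_0$ is constant, $\Delta_k\sim N(0,h)$ is independent of all preceding coordinates, and $X_n$ has the target law. By the portmanteau theorem, the closed event $\{X_1\ge0,\dots,X_n\ge0\}$ has probability at least $V_n(0)$.

This event has the same probability as $\{\tau>n\}$. If $b_0=0$, both are null, because $X_1=-ch$. If $b_0>0$, no $X_k$ with $k\ge1$ has an atom. This follows by induction, since each step either adds a conditionally non-degenerate normal variable or subtracts $ch$.

It remains to realise the limit law in the Brownian filtration. The Brownian bridge of $W$ over $[0,h]$ is $\mF_{t_1}$-measurable and independent of all $\Delta_k$. From it we extract $n-1$ independent uniform variables. We use the $k$-th to draw $b_k$ from its conditional law given the preceding coordinates.
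\end{proof}

\section{Ordering the Retention Levels}\label{sec:order}

Permuting the levels of a deterministic strategy does not change the terminal law. With zero capital, some orders can be compared path by path, even though the control acts on the volatility.

\begin{lemma}\label{lem:path}
Let $x=0$ and $j\le n$. Let $0<b_0\le\dots\le b_{j-1}$ be deterministic and not all equal, and put $b_k'=b_{j-1-k}$. Every path that passes the first $j$ checks under $\bb$ also passes them under $\bb'$, and the probability of passing them is strictly larger under $\bb'$.
\end{lemma}

\begin{proof}
The ratios $\gamma_i=b_i'/b_i$ are non-increasing and have product one. Their arithmetic mean is therefore at least one, and so $\sum_{i<k}(\gamma_i-1)\ge0$ for $k\le j$. Since $b_i'\xi_i=\gamma_i(X_{i+1}-X_i+ch)$, summation by parts gives
\[
X_k'=\gamma_{k-1}X_k+\sum_{i=1}^{k-1}(\gamma_{i-1}-\gamma_i)X_i+ch\sum_{i<k}(\gamma_i-1).
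\]
This is positive if $X_1,\dots,X_k$ are. With positive probability, $ch/b_0'<\xi_0<ch/b_0$ and all later $\xi_i$ are large. Then only $\bb'$ passes the checks.
\end{proof}

The inclusion holds for arbitrary real numbers $\xi_i$, so it does not rely on the diffusion approximation.

\subsection{A 2-period model with arbitrary capital}

For $\beta\in[0,1]$, let
\[
P_\beta f(x)=\mE\big[f\big(x+(a\beta-c)h+\beta\sqrt h\,Z\big)\big].
\]
A \emph{continuation value} is a non-decreasing function $g:\R\to[0,1]$ that vanishes on $(-\infty,0]$ but not everywhere. We set
\[
F(x;\beta,\beta')=P_\beta(\chi P_{\beta'}g)(x).
\]
For $g=\chi$, this is the probability of surviving two periods from capital $x$, using first $\beta$ and then $\beta'$. If further deterministic levels follow, we take for $g(y)$ the product of $\chi(y)$ and the probability of surviving the remaining periods from $y$.

\begin{theorem}\label{thm:threshold}
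Let $0<\beta_0<\beta_1\le1$ and let $g$ be a continuation value. There is an $x^*\in(0,\infty)$ such that
\[
\Gamma(x):=F(x;\beta_1,\beta_0)-F(x;\beta_0,\beta_1)
\]
is strictly positive for $x<x^*$ and strictly negative for $x>x^*$.
\end{theorem}

\begin{proof}
Write $P_{\beta_1}=P_{\beta_0}\Pi=\Pi P_{\beta_0}$, where $\Pi$ is the transition operator of a normal step with mean $a(\beta_1-\beta_0)h$ and variance $(\beta_1^2-\beta_0^2)h$. The function $u=P_{\beta_0}g$ is strictly positive, and $\Gamma=P_{\beta_0}\psi$ with $\psi=\Pi(\chi u)-\chi\Pi u$. We have
\[
\psi=\Pi(\chi u)>0\ \text{ on }(-\infty,0],\qquad \psi=-\Pi((1-\chi)u)<0\ \text{ on }(0,\infty).
\]
With $\nu=(a\beta_0-c)h$ and $v=\beta_0^2h$,
\[
\frac{\Gamma(x)}{\varphi_v(x+\nu)}=\int_\R\psi(y)\,e^{-y^2/(2v)}\,e^{y(x+\nu)/v}\md y.
\]
Since $y\psi(y)<0$ for $y\ne0$, the right side is strictly decreasing in $x$ and tends to $-\infty$ as $x\to\infty$. It remains to show that $\Gamma(0)>0$.

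Let $Y_0$ and $Y_1$ be independent one-period increments of the surplus under $\beta_0$ and $\beta_1$, and let $f$ be the density of their sum. Then $\Gamma(0)=\int_0^\infty \omega(y)g(y)\md y$, where
\[
\omega(y)=\big(\mP[Y_1>0\mid Y_0+Y_1=y]-\mP[Y_0>0\mid Y_0+Y_1=y]\big)f(y).
\]
Given the sum $y$, the variables $Y_1$ and $Y_0$ are normal with equal variances. The difference of their conditional means is affine in $y$, with slope $(\beta_1^2-\beta_0^2)/(\beta_1^2+\beta_0^2)>0$. Hence $\omega$ is negative to the left of some point $y_0$ and positive to its right.

If $g(y_0)=0$, then $g$ vanishes wherever $\omega<0$, and $\Gamma(0)>0$. Otherwise, monotonicity of $g$ gives $\Gamma(0)\ge g(y_0)\int_0^\infty\omega(y)\md y$. The last integral is positive by Lemma \ref{lem:path} with $j=2$.
\end{proof}

Taking $x=0$ and $g=\chi$ recovers \cite[Proposition 4.4]{ces}. An insurer close to ruin should take the larger risk at once, whereas a well capitalised insurer should postpone it. For nearby levels, the comparison has an explicit first-order form.

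\begin{lemma}\label{lem:deriv}
Let $\beta\in(0,1)$, $u=P_\beta g$, $\nu=(a\beta-c)h$ and $v=\beta^2h$. As $\varepsilon\to0$, uniformly in $x$,
\[
F(x;\beta+\varepsilon,\beta-\varepsilon)=F(x;\beta,\beta)+\varepsilon H(x)+O(\varepsilon^2),
\]
where
\[
H(x)=\frac{u(0)}{\beta}\,\varphi_v(x+\nu)\,(x_0-x),\qquad x_0=ch+v\,\frac{u'(0)}{u(0)}.
\]
\end{lemma}

\begin{proof}
The expansion is uniform because $g$ is bounded and the derivatives of a normal density in its parameters are locally bounded in $L^1$. We have $\partial_\beta P_\beta=\mathcal AP_\beta$ with $\mathcal A=h(a\partial_x+\beta\partial_x^2)$. Hence $H=\mathcal AP_\beta(\chi u)-P_\beta(\chi\mathcal Au)$. Integration by parts leaves only the boundary terms at zero:
\[
H(x)=h\big(au(0)+\beta u'(0)\big)\varphi_v(x+\nu)+h\beta u(0)\varphi_v'(x+\nu).
\]
Now substitute $\varphi_v'(y)=-y\varphi_v(y)/v$.
\end{proof}

\subsection{A 3-period model}

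In \cite[Section 4.4]{ces} it is argued that $(b_0,b_1,b_2)$ is better than $(b_0,b_2,b_1)$ whenever $b_0>b_1>b_2$. That argument applies the two-period comparison at the positive capital $X_1$, where by Theorem \ref{thm:threshold} it can be reversed. The conclusion itself can fail.

\begin{example}\label{ex:three}
Let $n=3$, $x=0$ and $g=\chi$. The function $p$ is smooth on $(0,1)^3$, so Lemma \ref{lem:deriv} gives
\[
p(\beta+2\varepsilon,\beta+\varepsilon,\beta-\varepsilon)-p(\beta+2\varepsilon,\beta-\varepsilon,\beta+\varepsilon)
=2\varepsilon\int_0^\infty\varphi_v(y-\nu)H(y)\md y+O(\varepsilon^2).
\]
The integrand is a positive multiple of $e^{-y^2/v}(x_0-y)$. The integral therefore has the sign of
\[
\frac{x_0}{\sqrt v}-\frac1{\sqrt\pi}=\frac{c\sqrt h}{\beta}+\frac{\varphi_1(z)}{\Phi(z)}-\frac1{\sqrt\pi},\qquad z=\frac{\nu}{\sqrt v}.
\]
Take $\theta=0.22$, $\eta=0.21$, $\lambda T\mu^2/\mu_2=75$ and $\beta=1/2$. Then $a\sqrt h=1.1$, $c\sqrt h=0.05$ and $z=1$, and the expression is less than $0.1+0.29-0.56<0$. For small $\varepsilon>0$, the decreasing strategy is strictly the worse of the two.
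\end{example}

\subsection{An $n$-period model}

By Lemma \ref{lem:budget}(i), the insurer may look at the surplus before deciding in which order to use two levels. This is enough to beat every deterministic strategy.

\begin{theorem}\label{thm:nondet}
Let $x=0$, let the target be interior, and let $n>2s^2/m^2$. For every deterministic admissible strategy there is an admissible strategy with a strictly larger survival probability.
\end{theorem}

\begin{proof}
Suppose that a deterministic $\bb$ is optimal. We first determine its form.

We have $b_0>0$, since otherwise $p(\bb)=0$ and moving a positive level to the front would be better. By induction, for each $k\ge1$ the law of $X_k$ on $\{\tau>k\}$ has a strictly positive density on $(0,\infty)$.

No zero level is followed by a positive level $\beta$. Indeed,
\[
F(y;0,\beta)=\chi(y-ch)\,P_\beta g(y-ch),\qquad F(y;\beta,0)=P_\beta g(y-ch),
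\]
so exchanging the two never hurts, and it helps for $0<y<ch$. Thus the positive levels come first. By the Cauchy--Schwarz inequality, their number is at least $nm^2/s^2>2$.

Theorem \ref{thm:threshold} at zero capital gives $b_0\ge b_1$. Suppose that $b_k$ and $b_{k+1}$ are positive and distinct for some $k\ge1$. Use the larger one first if $X_k<x^*$, and the smaller one first otherwise. This strategy is admissible, and it is strictly better because both cases have positive probability on $\{\tau>k\}$. Consequently,
\[
\bb=(b_0,\beta,\dots,\beta,0,\dots,0),\qquad b_0\ge\beta>0,
\]
with $b_1=b_2=\beta$ and possibly no zeros. Since $s^2<m$, we have $\beta<1$. Since $m^2<s^2$, there is an index $j$ with $b_j<b_0$.

We now perturb $\bb$. Let $\mathbf e_k$ be the unit vectors and put $\bb^\pm=\bb\pm\varepsilon(\mathbf e_1-\mathbf e_2)$. Take $H$ and $x_0$ from Lemma \ref{lem:deriv}, for the continuation $(b_3,\dots,b_{n-1})$. Using $\bb^+$ on the event $G=\{b_0\xi_0-ch<x_0\}$ and $\bb^-$ on its complement gives the survival probability
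\begin{equation}\label{eq:gain}
p(\bb)+\varepsilon\,\mE\big[|H(X_1)|;\,X_1>0\big]+O(\varepsilon^2).
\end{equation}
The coefficient of $\varepsilon$ is positive.

The vectors $\bb^\pm$ have the correct sum, but their sum of squares is too large by $2\varepsilon^2$. Adding $t(\mathbf e_j-\mathbf e_0)$ to $\bb^+$ changes the sum of squares by $2t(b_j^+-b_0)+2t^2$. For small $\varepsilon$, some positive $t=O(\varepsilon^2)$ therefore gives a vector $\hat\bb^+\in[0,1]^n$ with budget $(m,s^2)$. Let $\hat\bb^-$ be $\hat\bb^+$ with the entries of index $1$ and $2$ exchanged. The two vectors have the same entry of index $0$, so using $\hat\bb^+$ on $G$ and $\hat\bb^-$ otherwise is an admissible strategy.

Finally, $\hat\bb^\pm=\bb^\pm+O(\varepsilon^2)$. For a deterministic vector, the condition $X_k>0$ reads
\[
\xi_0>\frac1{b_0}\Big(kch-\sum_{1\le i<k}b_i\xi_i\Big).
\]
The right side is independent of $\xi_0$, and the correction changes it by $O(\varepsilon^2)$ in $L^1$. As $\xi_0$ has a bounded density, the survival events of $\hat\bb^\pm$ and $\bb^\pm$ differ by sets of probability $O(\varepsilon^2)$. So \eqref{eq:gain} also holds for the corrected strategy, which contradicts the optimality of $\bb$.
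\end{proof}

If $s^2<3m^2/2$, the theorem applies to every $n\ge3$.

\section{Minimising the Ruin Probability Over Many Periods}\label{sec:many}

We now determine how much adapted strategies can achieve. Let $D_n(x)$ be the supremum of $p(\bb)$ over the deterministic admissible strategies. Let $U_n(x)$ be the supremum over all strategies, admissible or not. The latter does not depend on the target. It is the $n$-th iterate of the usual dynamic programming recursion $u\mapsto\sup_\beta P_\beta(\chi u)$ started from $u=1$, compare \cite{dw,schal}, although our proofs do not use this.

\begin{theorem}\label{thm:main}
Let the target be interior. There are positive constants $\rho_0$, $C$ and $\kappa$, depending only on $a,c,m,s$, such that the following holds for all $x\ge0$ and $n$ with $\rho:=x+n^{-1/2}\le\rho_0$:
\begin{enumerate}
\item[(i)] $\rho/4\le U_n(x)\le C\rho$;
\item[(ii)] $U_n(x)-C\rho^2\log^2(1/\rho)\le V_n(x)\le U_n(x)$;
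\item[(iii)] $D_n(x)\le(1-\kappa)V_n(x)$.
\end{enumerate}
In particular, $V_n(0)/U_n(0)=1-O(n^{-1/2}\log^2n)$.
\end{theorem}

In the rest of this section, $\rho$ is assumed sufficiently small, which also makes $n$ large. The positive constants $C$ and $\kappa$ depend only on $a,c,m,s$ and may change from line to line. We put
\[
\ell=\log(1/\rho),\qquad K=\lceil n\rho^2\ell\rceil,\qquad w=Kh,\qquad k_1=n-K.
\]
Since $n\rho^2\ge1$, we have $K\ge2$ and $\rho^2\ell\le w\le2\rho^2\ell$.

\subsection{The problem without a constraint}

Because reinsurance is non-cheap, most paths are ruined early, whatever the strategy.

\begin{lemma}\label{lem:apriori}
For every strategy and $1\le k\le n$,
\[
h\,\mE[\tau\wedge n]\le C\rho,\qquad \mP[\tau>k]\le C\rho/t_k,\qquad \mE[X_k;\,\tau>k]\le C\rho.
\]
\end{lemma}

\begin{proof}
On $\{\tau>j\}$, the variable $X_{j+1}$ is normal given $\mF_{t_j}$, with mean at least $-ch$ and variance at most $h$. For $y\ge0$, both $Z-y$ given $Z\ge y$ and $Z$ given $Z\ge-y$ are stochastically dominated by $|Z|$. Hence, given $\mF_{t_j}$ and $\tau=j+1$, the deficit $-X_\tau$ is stochastically dominated by $ch+\sqrt h|Z|$.

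We use an argument of Lundberg type. With $R=(1+a^2/2)/c$,
\[
-R(ab-c)+\tfrac12R^2b^2=\tfrac12(Rb-a)^2+1\ge1
\]
for all $b$, so $e^{-RX_j-t_j}$ is a submartingale. Optional stopping at $\sigma=\tau\wedge n$ and the bound on the deficit give
\[
e^{-Rx}\le\mE\big[e^{-RX_\sigma-h\sigma}\big]\le(1+C\sqrt h)\,\mE\big[e^{-h\sigma}\big].
\]
Thus $\mE[1-e^{-h\sigma}]\le C\rho$. The first claim follows because $1-e^{-t}\ge t/2$ on $[0,1]$, and the second follows by Markov's inequality. Finally, $X_j-at_j$ is a supermartingale, so
\[
\mE[X_k;\,\tau>k]\le x+ah\,\mE[\sigma]+\mE[-X_\tau;\,\tau\le k]\le C\rho.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(i)]
The upper bound is contained in Lemma \ref{lem:apriori}. Without reinsurance, $X(t)\ge x+W_t$. By Sparre Andersen's theorem \cite[Section XII.7]{feller}, a random walk with continuous symmetric steps is positive at times $1,\dots,n$ with probability $\binom{2n}{n}4^{-n}\ge1/(2\sqrt n)$. Also, $x+W$ stays positive on $[0,1]$ with probability $2\Phi(x)-1\ge x/2$, for $x\le1$. The larger of these two bounds is at least $\rho/4$.
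\end{proof}

An unconstrained strategy may concentrate the surplus of the survivors too sharply for a normal target. The next lemma shows that it costs little to finish with a normal step of variance $w$. Let $\Delta^*=\max_j|\Delta_j|$.

\begin{lemma}\label{lem:smooth}
There is a strategy $\tilde\bb$, with surplus $\tilde X$, such that
\begin{enumerate}
\item[(a)] $\tilde b_k=1$ for $k\ge k_1$;
\item[(b)] $|\tilde X_k|\le C+\Delta^*$ for $k\le k_1$;
\item[(c)] $p(\tilde\bb)\ge U_n(x)-C\rho^2\ell^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose a strategy with survival probability at least $U_n(x)-\rho^2$, and set its levels to zero for $k\ge\tau$. Write its $k$-th level as $\psi_k(W)$, where $\psi_k$ is a Borel functional of the path up to $t_k$. Put
\[
q=\frac{c^2}{16\ell},\qquad \varepsilon=\frac{2\sqrt{w\ell}}{q}\le C\rho\ell^2.
\]
We run this strategy on a slightly pessimistic version of the noise. Define, period by period,
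\[
b_k=\psi_k(W^\circ),\qquad W^\circ_0=0,\qquad \md W_t^\circ=\md W_t-\varepsilon b_k\md t\quad\text{on }(t_k,t_{k+1}].
\]
Let $X$ be the surplus under $\bb$. Let $X^\circ$ and $\tau^\circ$ be the surplus and the ruin time obtained with the same levels, but with $W^\circ$ in place of $W$. Set
\[
S_k=h\sum_{j<k}b_j^2,\qquad N_k=\sum_{j<k}b_j\big(W^\circ_{t_{j+1}}-W^\circ_{t_j}\big).
\]
Then $X(t)\ge X^\circ(t)$ for all $t$, and $X_k=X_k^\circ+\varepsilon S_k$.

By Girsanov's theorem, $W^\circ$ is a Brownian motion under the equivalent measure $\mQ$ given by $\mathrm d\mP/\mathrm d\mQ=\exp(-\varepsilon N_n-\varepsilon^2S_n/2)$. Under $\mQ$, the process $X^\circ$ is the surplus of the strategy we started from. Lemma \ref{lem:apriori} gives
\[
\mQ[\tau^\circ>k_1]\le C\rho,\qquad \mE_\mQ[N_n^2]=\mE_\mQ[S_n]\le h\,\mE_\mQ[\tau^\circ\wedge n]\le C\rho.
\]

Let $G$ be the event that $X^\circ$ passes all checks up to $t_{k_1}$ and that $S_{k_1}\ge q$. If $X^\circ_{k_1}>0$ and $S_{k_1}<q$, the Cauchy--Schwarz inequality gives
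\[
N_{k_1}>c(1-w)-x-a\sqrt q\ge c/2.
\]
By the exponential martingale inequality, $\mQ[N_{k_1}\ge c/2,\ S_{k_1}\le q]\le e^{-c^2/(8q)}=\rho^2$. Hence $U_n(x)-2\rho^2\le\mQ[G]\le C\rho$. Using $e^{y}\ge1+y$ and $S_n\le1$, we obtain
\[
\mP[G]\ge\mQ[G]-\varepsilon\sqrt{\mE_\mQ[N_n^2]\,\mQ[G]}-\tfrac12\varepsilon^2\mQ[G]\ge U_n(x)-C\rho^2\ell^2.
\]

For $k<k_1$, let $\tilde b_k=b_k$ if $\max_{j\le k}X_j<c+1$, and $\tilde b_k=0$ otherwise. For $k\ge k_1$, let $\tilde b_k=1$. Before $t_{k_1}$, every period with positive retention starts from a surplus in $[0,c+1)$. The periods with zero retention lower the surplus by at most $c$ in total. This proves (b).

On $G$, the process $\tilde X$ passes all checks up to $t_{k_1}$, and $\tilde X_{k_1}\ge\min(1,\varepsilon q)=\varepsilon q$. Afterwards its drift is $a-c>0$. The conditional probability that it reaches zero in the remaining time $w$ is at most $e^{-(\varepsilon q)^2/(2w)}=\rho^2$. This proves (c).
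\end{proof}

\subsection{Reaching the target exactly}

The following proposition, together with Lemma \ref{lem:smooth}(c), proves Theorem \ref{thm:main}(ii).

\begin{proposition}\label{prop:repair}
If the target is interior, there is an admissible strategy that coincides with $\tilde\bb$ on the event that $\tilde\bb$ survives.
\end{proposition}

\begin{proof}
By \eqref{eq:interior}, we can fix $r\in(0,1/2)$ with
\begin{equation}\label{eq:r}
\frac{m^2}{1-2r}<s^2-2r,\qquad s^2<m-2r.
\end{equation}
Fix an integer $J\ge8s^2/r$ and put $r_0=s^2/(4J)\le r/32$. Let
\[
k_0=\lfloor r_0n\rfloor,\qquad k_*=n-\lfloor rn\rfloor,\qquad L=1-t_{k_*}\in[r/2,r],
\]
and set $B_0=w/2$ and $A_0=\frac12\sqrt{B_0L}$.

\medskip
\noindent\emph{Step 1: moves on the final block.}
We call $(d,e)$ a \emph{move} if the budget $(A_0+d/a,\,B_0+e)$ satisfies the condition of Lemma \ref{lem:budget}(ii) on the block $[t_{k_*},1]$. Compared with the budget $(A_0,B_0)$, a move adds $d$ to the conditional mean of $X_n$ and $e$ to its conditional variance. We need two kinds of moves.
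\begin{itemize}
\item The pair $(d,0)$ is a move if $|d|\le d_0:=aA_0/2$. Indeed, $(3A_0/2)^2/L=9B_0/16$, and $B_0\le A_0/2-h/4$ because $A_0$ is of order $\sqrt w$ and $h\le w$.
\item For $0\le e\le r/8$, let $d(e)=a\big(\frac43(B_0+e)-A_0\big)$. Then $(d(e),e)$ is a move. Indeed, $B'=B_0+e$ lies in $[h,L/2]$, so $(4B'/3)^2/L\le B'\le4B'/3-h/4$. Note that $|d(e)|\le a$.
\end{itemize}

\noindent\emph{Step 2: a reference strategy.}
Follow $\tilde\bb$ up to $t_{k_0}$, and let $(A,B)$ be $(m,s^2)$ minus the budget spent so far. Use retention zero in the next period. Then spend $(A-A_0,B-B_0)$ on $[t_{k_0+1},t_{k_*}]$ and $(A_0,B_0)$ on $[t_{k_*},1]$.

The middle block has length at least $1-2r$, and its budget lies in $[m-2r,m]\times[s^2-2r,s^2]$. It can therefore be spent, by \eqref{eq:r} and Lemma \ref{lem:budget}(ii). The reference strategy is admissible by Lemma \ref{lem:budget}(i). The increment $\Delta_{k_0}$ does not affect its surplus, and will serve as an independent source of random numbers.

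Let $Y$ be the reference surplus at $t_{k_*}$ plus $aA_0-cL$, and let $y'=\tilde X_{k_0}+aA-c(1-t_{k_0})$. Given $\mF_{t_{k_*}}$, the terminal reference surplus has law $N(Y,B_0)$. Given $\mF_{t_{k_0}}$, it has law $N(y',B)$, and $Y$ has law $N(y',B-B_0)$.

Let $E$ be the event that $\tilde X_1,\dots,\tilde X_{k_0}$ are all positive. By Lemma \ref{lem:apriori}, $\mP[E]\le C\rho$. Given $\mF_{t_{k_1}}$, the variable $\tilde X_n$ has law $N(y,w)$ with $y=\tilde X_{k_1}+(a-c)w$. Suppose we use $\tilde\bb$ on $E$ and the reference strategy on $E^c$. The terminal law is then the target law minus the signed measure
\begin{equation}\label{eq:defect}
\mE\big[\mathbf 1_E\,\big(N(y',B)-N(y,w)\big)\big].
\end{equation}
We shall add this measure back by making moves on $E^c$.

\medskip
\noindent\emph{Step 3: a chain of normal laws.}
For each outcome in $E$, put $e=(B-w)/J\in[0,r/8]$. We join the mean--variance pair $(y,w)$ to $(y',B)$ by finitely many moves. First go to $(y'-Jd(e),w)$ by moves of the first kind, all of size $d_0$ except possibly the last. Then make the move $(d(e),e)$ exactly $J$ times.

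Let $(z_i,v_i)$ be the starting point of the $i$-th move and $(d_i,e_i)$ the move itself. These are measurable functions of $(y,y',B)$, and
\begin{equation}\label{eq:telescope}
N(y',B)-N(y,w)=\sum_i\big(N(z_i+d_i,v_i+e_i)-N(z_i,v_i)\big).
\end{equation}
By Lemma \ref{lem:smooth}(b), $|y'|$ and all $|z_i|$ are at most $C+\Delta^*$. Define
\[
f(z)=\mE\Big[\mathbf 1_E\sum_i\varphi_{v_i-B_0}(z-z_i)\Big],\qquad
f_0(z)=\mE\big[\mathbf 1_{E^c}\,\varphi_{B-B_0}(z-y')\big].
\]
Here $f_0$ is the density of $Y$ on $E^c$, and $f$ is the part of it that we shall need for the moves.

\medskip
\noindent\emph{Step 4: we have $f\le f_0$.}
Put $\sigma_1^2=(1-\frac3{4J})s^2$ and $\sigma_3^2=(1-\frac1{2J})s^2$, and fix $\sigma_2\in(\sigma_1,\sigma_3)$. Since $w$ is small,
\[
\frac w2\le v_i-B_0\le\frac w2+\Big(1-\frac1J\Big)s^2\le\sigma_1^2,\qquad
\sigma_3^2\le s^2-r_0-\frac w2\le B-B_0\le s^2.
\]
The event $E^c\cap\{\Delta^*\le1\}$ has probability at least $1/2$, and $|y'|\le C$ on it. As $\sigma_2<\sigma_3$, it follows that
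\begin{equation}\label{eq:supply}
f_0(z)\ge\kappa\,e^{-z^2/(2\sigma_2^2)},\qquad z\in\R.
\end{equation}

To bound $f$, fix $\gamma>0$ with $(1+\gamma)\sigma_1^2<\sigma_2^2$. The inequality $z^2\le(1+\gamma)(z-z_i)^2+(1+1/\gamma)z_i^2$ shows that, for $0<v\le\sigma_1^2$,
\[
\varphi_v(z-z_i)\,e^{z^2/(2\sigma_2^2)}\le v^{-1/2}\,e^{-\kappa(z-z_i)^2/v}\,e^{Cz_i^2}.
\]
For the moves of the first kind, $v=w/2$ and the points $z_i$ are spaced $d_0\ge\kappa\sqrt w$ apart. The factors $e^{-\kappa(z-z_i)^2/v}$ therefore add up to at most $C$. There are only $J$ other moves, and each has $v\ge w/2$. Hence
\[
f(z)\,e^{z^2/(2\sigma_2^2)}\le Cw^{-1/2}\,\mE\big[\mathbf 1_E\,e^{C(\Delta^*)^2}\big].
\]
The expectation is at most $e^C\mP[E]+n\,\mE[e^{C\Delta_0^2};|\Delta_0|>1]$. The second term is exponentially small in $n$, so the sum is at most $C\rho$. Since $w\ge\rho^2\ell$, we obtain
\[
f(z)\le C\ell^{-1/2}\,e^{-z^2/(2\sigma_2^2)}.
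\]
Together with \eqref{eq:supply}, this gives $f\le f_0$ for small $\rho$.

\medskip
\noindent\emph{Step 5: the correction.}
For $z\in\R$, define a measure on the set of moves by
\[
\Lambda_z(\cdot)=\frac1{f_0(z)}\,\mE\Big[\mathbf 1_E\sum_i\varphi_{v_i-B_0}(z-z_i)\,\mathbf 1_{\{(d_i,e_i)\in\,\cdot\,\}}\Big].
\]
This is a deterministic kernel of total mass $f(z)/f_0(z)\le1$.

The final strategy equals $\tilde\bb$ on $E$. On $E^c$ it follows the reference strategy up to $t_{k_*}$. It then uses $\Delta_{k_0}$ to draw a move from $\Lambda_Y$, and with the remaining probability it takes the move $(0,0)$. These moves change the terminal law by
\[
\mE\Big[\mathbf 1_E\sum_i\int_\R\varphi_{v_i-B_0}(z-z_i)\,\big(N(z+d_i,B_0+e_i)-N(z,B_0)\big)\md z\Big].
\]
Fubini's theorem applies because $f$ is integrable. The $i$-th integral equals $N(z_i+d_i,v_i+e_i)-N(z_i,v_i)$. By \eqref{eq:telescope}, the change is exactly \eqref{eq:defect}, so the final strategy is admissible. The survival event of $\tilde\bb$ is contained in $E$, which completes the proof.
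\end{proof}

The construction also applies to continuous ruin checks and to some non-normal targets.

\begin{corollary}\label{cor:ext}
Theorem \ref{thm:main}(ii) remains true under either or both of the following changes.
\begin{enumerate}
\item[(a)] Strategies are as before, but in both $U_n$ and $V_n$ survival means that $X(t)>0$ for all $t\in(0,1]$. In this case $V_n(x)/U_n(x)\to1$ as $x\downarrow0$, uniformly in $n\ge x^{-2}$.
\item[(b)] The target is a finite mixture of laws $N(x+am_j-c,s_j^2)$, each satisfying \eqref{eq:interior}. The constants then depend on all pairs $(m_j,s_j)$.
\end{enumerate}
\end{corollary}

\begin{proof}
(a) Keep $\tau$ as the ruin time on the grid, so that Lemma \ref{lem:apriori} is unchanged. Read ``passes all checks'' in the proof of Lemma \ref{lem:smooth} in the continuous sense. That proof remains valid, because $G\subset\{\tau^\circ>k_1\}$, and both the inequality $X\ge X^\circ$ and the final estimate hold in continuous time. The survival event is still contained in $E$, so Proposition \ref{prop:repair} applies. For the last statement, use $U_n(x)\ge x/2$ and $\rho\le2x$.

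(b) The strategy $\tilde\bb$ does not depend on the target. Choose $r$ and $J$ suitable for all components, and take $r_0=\min_js_j^2/(4J)$. The strategies constructed for the components then agree on $E$, and on $E^c$ they agree up to $t_{k_0+1}$. On $E^c$, select one of them according to the mixture weights, using a further independent uniform variable extracted from $\Delta_{k_0}$.
\end{proof}

\subsection{The loss from deterministic strategies}

A deterministic strategy keeps taking risk even when the surplus already pays for full reinsurance up to the horizon. This costs a fixed share of the survivors.

\begin{proof}[Proof of Theorem \ref{thm:main}(iii)]
Let $\bb$ be deterministic and admissible, and write $p=p(\bb)$. By (i) and (ii), it suffices to show that $p\le(1-\kappa)U_n(x)$. We may assume that $p\ge U_n(x)/2\ge\rho/8$.

Let $k$ be the first index with $h\sum_{j<k}b_j^2\ge s^2/2$. Then $X_k$ is normal with mean at least $-c$ and variance at least $s^2/2$, so
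\[
\mP[X_k>c]\ge\kappa_1:=\Phi(-2\sqrt2\,c/s).
\]
Increasing events of independent random variables are non-negatively correlated \cite{epw}. Hence $\mP[\tau>k,\ X_k>c]\ge\kappa_1p$. By Lemma \ref{lem:apriori}, there is a constant $C_1>c$ with $\mP[\tau>k,\ X_k>C_1]\le\kappa_1\rho/16\le\kappa_1p/2$. Therefore
\[
\mP[\tau>k,\ c<X_k\le C_1]\ge\kappa_1p/2.
\]
The increment $X_n-X_k$ is independent of $\mF_{t_k}$ and normal, with mean at most $a$ and variance at least $s^2/4$. On the last event, the conditional probability of ruin is thus at least $\kappa_2:=\Phi(-2(C_1+a)/s)$.

Now switch to retention zero from $t_k$ onwards whenever $X_k>c$. This prevents any later ruin on that event and changes nothing elsewhere. Hence $U_n(x)\ge(1+\kappa_1\kappa_2/2)\,p$.
\end{proof}

\begin{remark}
The bound $D_n(x)\le(1-\kappa)U_n(x)$ did not use \eqref{eq:interior}. If $m^2=s^2\le m$, then $V_n=D_n$ by Lemma \ref{lem:range}, so Theorem \ref{thm:main}(ii) fails. The strict inequality $m^2<s^2$ therefore cannot be dropped.
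\end{remark}

\section{Conclusions}\label{sec:concl}

The rule of retaining more risk first holds precisely below a capital threshold. Over several periods the surplus may fall on either side of that threshold, and the insurer gains by reacting to it. With many periods, small capital and an interior normal target, adapted strategies match the unconstrained survival probability to leading order, while deterministic strategies do not. In this regime the terminal constraint hardly restricts a company that stays solvent, because the target can be met through the paths that have already suffered a technical ruin.

Several questions remain open. We have not described the optimal strategy for fixed $n$, and we do not know whether the error term in Theorem \ref{thm:main}(ii) is sharp. Our construction also needs the survival probability to be small. An initial capital of order one will require a different argument.

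\begin{thebibliography}{99}

\bibitem{agmp} B. Acciaio, B. Garcia Flores, A. Marini and G. Pammer. Dynamic reinsurance via martingale transport. arXiv:2601.10375, 2026.

\bibitem{bb} I. M. Balci and E. Bakolas. Constrained multi-modal density control of linear systems via covariance steering theory. arXiv:2501.02866, 2025.

\bibitem{ces} K. Colaneri, J. Eisenberg and B. Salterini. Some optimisation problems in insurance with a terminal distribution constraint. \emph{Scandinavian Actuarial Journal}, 2023(7):655--678, 2023. Statements and numbering are quoted from the preprint arXiv:2206.04680.

\bibitem{daudin} S. Daudin. Optimal control of diffusion processes with terminal constraint in law. arXiv:2012.10707, 2020.

\bibitem{dw} D. C. M. Dickson and H. R. Waters. Optimal dynamic reinsurance. \emph{ASTIN Bulletin}, 36(2):415--432, 2006.

\bibitem{el} J. Eisenberg and Z. Landsman. On the distance to the desired terminal surplus distribution under reinsurance. \url{https://cris.haifa.ac.il/en/publications/on-the-distance-to-the-desired-terminal-surplus-distribution-unde/}.

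\bibitem{epw} J. D. Esary, F. Proschan and D. W. Walkup. Association of random variables, with applications. \emph{Annals of Mathematical Statistics}, 38(5):1466--1474, 1967.

\bibitem{feller} W. Feller. \emph{An Introduction to Probability Theory and Its Applications}, Vol. II, 2nd edition. Wiley, 1971.

\bibitem{karlin} S. Karlin. \emph{Total Positivity}, Vol. I. Stanford University Press, 1968.

\bibitem{ko} N. Kumagai and K. Oguri. Chance-constrained Gaussian mixture steering to a terminal Gaussian distribution. arXiv:2403.16302, 2024.

\bibitem{schal} M. Sch\"al. On discrete-time dynamic programming in insurance: exponential utility and minimizing the ruin probability. \emph{Scandinavian Actuarial Journal}, 2004(3):189--210, 2004.

\bibitem{schmidli} H. Schmidli. Optimal proportional reinsurance policies in a dynamic setting. \emph{Scandinavian Actuarial Journal}, 2001(1):55--68, 2001.

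\end{thebibliography}
\end{document}
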